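# Combinatorial Partial Monitoring without a Second-Best Oracle

Claude

*Autonomous unpublished manuscript*

## Abstract

In stochastic combinatorial partial monitoring with linear feedback, the GCB algorithm of Lin et al. (2014) has $O(T^{2/3}\log T)$ distribution-independent regret and, given a unique optimal action, $O(\log T)$ distribution-dependent regret. It needs offline oracles for both the best and the second-best action, as does the later algorithm PEGE2. We present Perturb and Probe (PAP), an anytime algorithm that makes at most two calls per step to the best-action oracle and needs no other oracle. For multilinear rewards, which include all linear rewards and all rewards of independent Bernoulli outcomes, PAP has $O(T^{2/3})$ regret on every instance and $O(\log T)$ regret whenever the optimal action is unique. Both orders are optimal, and the bounds do not depend on the number of actions. They extend to deterministic approximation oracles, where the logarithmic bound requires the oracle's answer to be constant near the true mean. For general Lipschitz rewards in dimension $n\ge4$, PAP keeps the logarithmic bound and has worst-case regret $O(T^{1-1/n})$. We prove that this exponent is optimal among algorithms that have logarithmic regret on easy instances and make a bounded number of best-action calls per step. Given a second-best oracle as well, PAP attains $O(T^{2/3})$ for all Lipschitz rewards.

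## 1. Introduction

An online learner repeatedly chooses an action, collects a reward, and uses feedback to improve her later choices. Her *regret* is the reward she loses by not knowing the best action from the start. In many applications the actions are combinatorial objects such as matchings, the rewards are not observed, and only a few costly actions give any feedback.

Lin et al. (2014) modeled this situation as a *combinatorial partial monitoring game with linear feedback*. Their Global Confidence Bound algorithm (GCB) estimates the mean outcome vector by playing a small observer set. It exploits when the estimated best action leads the estimated second-best action by a wide margin. Over $T$ steps its regret is $O(T^{2/3}\log T)$ on every instance, and $O(\log T)$ when the optimal action is unique.

The margin test requires an oracle for the second-best action, which standard solvers do not supply. The test also does not carry over to approximate solvers, and Lin et al. left approximate solvers as an open direction. Chaudhuri & Tewari (2016) removed the second oracle at a price. One tuning of their algorithm PEGE gives $O(T^{2/3}\sqrt{\log T})$ regret. A different tuning gives $O(\log^2T)$ regret plus a term exponential in the inverse squared gap. Their $O(\log T)$ algorithm, PEGE2, again uses both oracles and also needs the horizon. This leaves the question of whether the best-action oracle alone can deliver both of GCB's guarantees.

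In this paper we show that the answer depends on the rewards. It is yes for multilinear rewards, which cover both cases that Lin et al. offer to justify their model. It is no for general Lipschitz rewards, and in dimension at least seven it is already no for quadratic rewards.

Our algorithm, Perturb and Probe (PAP), queries the oracle at a random point near its estimate and explores when the answer changes. The danger is that a better action wins only on a tiny region that random queries miss. We show that multilinear rewards cannot hide an action in this way. A random corner of a small box exposes a wrong action with probability proportional to its regret, so the expected loss before exposure does not grow with $T$.

Our contributions are as follows.

(a) For multilinear rewards, PAP with only the best-action oracle has $O(T^{2/3})$ regret and, given a unique optimal action, $O(\log T)$ regret (Theorems 4.1 and 4.2). The same bounds hold for $\alpha$-approximation regret with any deterministic $\alpha$-approximation oracle. There, local constancy of the oracle at the true mean replaces uniqueness.

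(b) With GCB's two oracles, PAP has both bounds for all Lipschitz rewards.

(c) The coefficient of $\ln T$ is at most one twelfth of GCB's. With the best-action oracle it depends on the distance from the mean to the nearest point where the oracle's answer changes. This coefficient is nearly exact on a class of games with one revealing action (Proposition 4.3).

(d) For Lipschitz rewards in fixed dimension $n\ge4$ and with only the best-action oracle, PAP combines the logarithmic bound with $O(T^{1-1/n})$ worst-case regret. A query lower bound matches the exponent. It also shows that combining logarithmic regret with $T^{2/3}$ takes $\tilde\Omega(T^{n/3})$ calls (Theorem 4.4).

These gains concern the leading terms in $T$. Our lower-order terms contain powers of $n$, and in (d) the additive term of the logarithmic bound is exponential in $n$.

Section 2 reviews related work and Section 3 sets up the model. Section 4 gives the algorithm and the results. Section 5 treats crowdsourcing and Section 6 lists open problems. All proofs are in the supplementary material, which follows the references.

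## 2. Related Work

Finite partial monitoring games can force $\Omega(T^{2/3})$ regret, even when one action reveals the whole outcome (Cesa-Bianchi et al., 2006; Antos et al., 2012). For finite games, Komiyama et al. (2015) obtain the optimal coefficient of $\log T$, and Tsuchiya & Ito (2024) obtain $T^{2/3}$ and $\log T$ rates simultaneously under global observability. For linear rewards, information-directed sampling has nearly optimal worst-case rates in all finite-action games (Kirschner et al., 2023). These methods work with all actions explicitly and are not oracle-efficient.

The closest results in our model are those of Lin et al. (2014) and Chaudhuri & Tewari (2016), described above. The latter already have no dependence on the number of actions. Du et al. (2021) study pure exploration in the same model. We take from Lin et al. the estimator and the idea of capping exploration near $t^{2/3}$ rounds. An $O(T^{2/3})$ bound on its own follows from explore-then-commit. The difficulty is to combine it with a logarithmic bound. Approximation regret for combinatorial bandits was studied by Chen et al. (2013).

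Checking an action by calling an oracle at Gaussian perturbations of the estimate is due, as far as we know, to Wang & Zhu (2022), who treat pure exploration with additive rewards. Li et al. (2024) use posterior samples and a best-action oracle for pure exploration in linear bandits. Both works rely on rewards being linear. Bounding a waiting time by an expected inverse probability is familiar from Thompson sampling (Agrawal & Goyal, 2013). Our lower bounds use the change of measure of Lai & Robbins (1985) and the standard device of a hidden bump, as in Kleinberg (2004). The new ingredients are the corner probe, the analysis that combines it with the Gaussian perturbation, and the separation between the two oracles.

## 3. Model and Definitions

We use the model of Lin et al. (2014). Outcomes $\mathbf v(1),\mathbf v(2),\dots\in[0,1]^n$ are drawn independently from an unknown distribution with mean $\nu$. At step $t$ the player picks $x(t)$ from a finite set $\mathcal X$. She earns $r(x(t),\mathbf v(t))$ and observes only $M_{x(t)}\mathbf v(t)$, where the matrices $M_x$ are known. The expected reward is a function of the mean, so that $\mathbb E\,r(x,\mathbf v)=\bar r(x,\nu)$. Let $x^*$ maximize $\bar r(\cdot,\nu)$.

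An *$\alpha$-oracle*, for $\alpha\in(0,1]$, is a deterministic measurable map $\mathcal O:[0,1]^n\to\mathcal X$ such that $\bar r(\mathcal O(u),u)\ge\alpha\max_x\bar r(x,u)$ for all $u$. The case $\alpha=1$ is the best-action oracle. With $y_+=\max\{y,0\}$, define

$$\Delta_x=\big(\alpha\,\bar r(x^*,\nu)-\bar r(x,\nu)\big)_+,\qquad R(T)=\sum_{t=1}^T\mathbb E\,\Delta_{x(t)}.$$

For $\alpha=1$ this is the usual regret. For $\alpha<1$ it is an upper bound on the usual approximation regret, because it gives no credit for beating the benchmark. Let $\Delta_{\min}$ be the smallest positive $\Delta_x$, or $\infty$ if there is none.

All norms are Euclidean, and $\phi$ denotes projection onto $[0,1]^n$.

### 3.1. Assumptions

The following two assumptions are those of Lin et al. and hold throughout.

- **Global observer set.** We are given $\sigma\subseteq\mathcal X$ such that the matrix $M_\sigma$, formed by stacking $M_x$ for $x\in\sigma$, has rank $n$.
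- **Lipschitz rewards.** Each $\bar r(x,\cdot)$ is $L$-Lipschitz on $[0,1]^n$.

A *round of exploration* plays each action of $\sigma$ once. It applies the pseudoinverse $M_\sigma^+$ to the stacked feedback, which gives an unbiased estimate $\tilde{\mathbf v}$ of $\nu$. Lin et al. define a constant $\beta_\sigma$ of the game such that $\|\tilde{\mathbf v}-\nu\|\le\beta_\sigma$. We fix a known $\tau\in(0,\beta_\sigma]$ with

$$\mathbb E\exp\langle\lambda,\tilde{\mathbf v}-\nu\rangle\le\exp(\tau^2\|\lambda\|^2/2)\quad\text{for all }\lambda\in\mathbb R^n. \tag{1}$$

This is not a further assumption, since $\tau=\beta_\sigma$ always works by Hoeffding's lemma. Let $R_{\max}=\max_{x,x',u}|\bar r(x,u)-\bar r(x',u)|$, which we take to be positive, and put

$$C=R_{\max}|\sigma|,\qquad \Delta_\sigma=\sum_{x\in\sigma}\Delta_x,\qquad b=\min\{\beta_\sigma,\tau\sqrt n\}.$$

Then $\mathbb E\|\tilde{\mathbf v}-\nu\|^2\le b^2$. Also $\Delta_\sigma\le C$, because for $\alpha<1$ an $\alpha$-oracle exists only if $\bar r(x^*,\nu)\ge0$.

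Some of our results need a third property.

**Definition 3.1 (Multilinear rewards).** *The rewards are multilinear if each $\bar r(x,\cdot)$ is affine in every coordinate when the other coordinates are fixed.*

Linear rewards are multilinear. If the outcomes are independent Bernoulli variables, then every reward function $r$ gives a multilinear $\bar r$, of degree up to $n$.

### 3.2. Relationship with the gap

By the Lipschitz property, $\bar r(\mathcal O(u),\nu)\ge\alpha\bar r(x^*,u)-L\|u-\nu\|\ge\alpha\bar r(x^*,\nu)-2L\|u-\nu\|$. Hence

$$\Delta_{\mathcal O(u)}\le2L\|u-\nu\|\quad\text{for all }u\in[0,1]^n. \tag{2}$$

We assume $\Delta_{\min}\le2L\sqrt n$. Otherwise (2) shows that every answer of the oracle has zero regret, and there is nothing to learn.

**Definition 3.2 (Stability radius).** *The stability radius $\rho$ is the distance from $\nu$ to the set $\{u\in[0,1]^n:\mathcal O(u)\ne\mathcal O(\nu)\}$. If this set is empty, $\rho=\sqrt n$.*

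We always have $\rho\le\sqrt n$. If $\alpha=1$ and $x^*$ is unique, then (2) gives

$$\rho\ge\Delta_{\min}/(2L). \tag{3}$$

So the condition $\rho>0$ is implied by the uniqueness assumption of GCB. The radius can be much larger than the bound in (3), for example when the runner-up is nearly as good as $x^*$ but never overtakes it.

## 4. Learning Algorithm PAP

After $m$ rounds of exploration, PAP holds the average $\hat\nu_m$ of its estimates and the candidate $\hat x_m=\mathcal O(\phi(\hat\nu_m))$. Set

$$\gamma=\frac{Lb}{C},\qquad \bar m(t)=\big\lceil(\gamma t)^{2/3}\big\rceil,\qquad \varepsilon_m=5\tau\sqrt{n/m}.$$

As long as $m<\bar m(t)$, the candidate must pass a fresh test each time it is played. A test perturbs the estimate and then runs a *probe*. This is a randomized procedure that takes an action $x$, a center $c\in[0,1]^n$ and a radius $\varepsilon$, and either raises an alarm or stays silent.

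**Algorithm 1** PAP

```
Require: σ, τ, γ, oracle O, a probe
 1: m ← 0; EXPLORE
 2: loop                                       {t is the next time step}
 3:   if m ≥ m̄(t) then
 4:     play x̂_m                               {capped step}
 5:   else
 6:     draw g ~ N(0, I_n);  c ← φ(ν̂_m + τ g / √m)
 7:     run the probe on (x̂_m, c, ε_m)
 8:     if the probe is silent then play x̂_m   {tested step}
 9:     else EXPLORE
10: end loop

EXPLORE: m ← m + 1; play one round of exploration to get ṽ_m;
         ν̂_m ← (ṽ_1 + ... + ṽ_m) / m;  x̂_m ← O(φ(ν̂_m))
```

We use two probes.

**Oracle probe.** Let $h=2n\varepsilon$. If $h>1$, raise an alarm. Otherwise toss a fair coin to choose one of the following two ways of drawing a point $Z$, and raise an alarm if and only if $\mathcal O(Z)\ne x$.

- *Corner.* Let $a_i^-=\max\{0,c_i-h\}$ and $a_i^+=\min\{1,c_i+h\}$. Independently for each $i$, set $Z_i=a_i^+$ with probability $\dfrac{c_i-a_i^-+\varepsilon}{a_i^+-a_i^-+2\varepsilon}$, and $Z_i=a_i^-$ otherwise.
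- *Ball.* Set $Z=\phi(U)$, where $U$ is uniform on the ball of radius $2\varepsilon$ around $c$.

**Gap probe.** Stay silent if and only if $\bar r(x,c)-\max_{x'\ne x}\bar r(x',c)>2L\varepsilon$. This is the margin test of GCB, and it uses both of GCB's oracles.

With the oracle probe, PAP calls $\mathcal O$ at most twice per step, always inside $[0,1]^n$, and it never evaluates a reward. Its remaining work per step is polynomial in the size of $M_\sigma$.

No radius in Algorithm 1 contains a factor $\log t$. A candidate that is played $T$ times before the cap applies has survived $T$ independent tests, and this supplies the confidence level. The two stages of a test have separate jobs. The Gaussian stage brings $c$ within $\varepsilon_m$ of $\nu$ often enough, and it determines the coefficient of $\ln T$. The probe then searches near $c$, and its dependence on the dimension affects only terms of lower order than $\ln T$.

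### 4.1. Results on Regret Bound

We consider three settings, all under the two assumptions of Section 3.1.

- **(A)** Multilinear rewards, any $\alpha$-oracle, and the oracle probe.
- **(B)** Lipschitz rewards, $\alpha=1$, and the gap probe.
- **(C)** Lipschitz rewards, any $\alpha$-oracle, and the oracle probe. Here we write $d=\max\{n,3\}$.

Settings (A) and (C) run the same algorithm. In the next two theorems, $O(\cdot)$ hides only absolute constants.

**Theorem 4.1 (Distribution-independent bound).** *For every outcome distribution in the model and every $T\ge1$, Algorithm 1 satisfies*

$$R(T)\le4\,C^{1/3}(LbT)^{2/3}+C+S_1(T),$$

*where*

$$S_1(T)=\begin{cases}O\big(n^2L\tau(1+\gamma T)^{1/3}\big)&\text{in (A)},\\ O\big(\sqrt n\,L\tau(1+\gamma T)^{1/3}\big)&\text{in (B)},\\ O\big(dL\tau\,T^{1-1/d}\big)&\text{in (C)}.\end{cases}$$

**Theorem 4.2 (Distribution-dependent bound).** *In (A) and (C), assume $\rho>0$ and set $\varrho=\rho$ and $\kappa=18n^2$. In (B), assume that $x^*$ is unique and set $\varrho=\Delta_{\min}/(2L)$ and $\kappa=13\sqrt n$. Then for every $T\ge1$, Algorithm 1 satisfies*

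$$R(T)\le\Delta_\sigma\left[1+\frac{\tau^2}{\varrho^2}\Big(\sqrt{2\ln T}+\kappa\Big)^2\right]+\frac{9n\tau^2(3C+2Lb)}{\rho^2}+S_2,$$

*where $S_2$ does not depend on $T$ and*

$$S_2=\begin{cases}O\big(n^{5/2}L\tau^2/\rho\big)&\text{in (A)},\\ O\big(nL\tau^2/\rho\big)&\text{in (B)},\\ O\big((88\,dL\tau)^d/\Delta_{\min}^{d-1}\big)&\text{in (C)}.\end{cases}$$

For comparison, GCB's coefficient of $T^{2/3}$ is $C(\ln T+2\ln|\mathcal X|)+\frac83L\beta_\sigma$. Ours, in (A) and (B), is $4C^{1/3}(Lb)^{2/3}$, which is at most $\frac43C+\frac83L\beta_\sigma$ by the AM–GM inequality. The order $T^{2/3}$ is optimal by the lower bounds cited in Section 2.

For $\alpha=1$ and a unique optimal action, (3) shows that in all three settings

$$\limsup_{T\to\infty}\frac{R(T)}{\ln T}\le\frac{2\tau^2\Delta_\sigma}{\varrho^2}\le\frac{8L^2\beta_\sigma^2\Delta_\sigma}{\Delta_{\min}^2}.$$

GCB's bound has $96$ in place of $8$. In (A) and (B) our additive terms are also at most quadratic in the inverse gap, whereas GCB's is cubic.

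Two limits of this comparison should be noted. First, the term $\kappa^2$ has order $n^4$ in (A), so the earlier bounds can be smaller for short horizons. Second, when $\rho=0$ only Theorem 4.1 applies, whereas the $O(\log^2T)$ tuning of PEGE also covers ties.

The next result shows that the coefficient $2\tau^2\Delta_\sigma/\rho^2$ cannot be reduced by any fixed factor in general.

**Proposition 4.3 (The coefficient of $\ln T$).** *Let $\alpha=1$. Suppose that one action $o$ has $M_o=I_n$ and that all other actions give no feedback. Let the outcomes be independent Bernoulli variables, and let the functions $\bar r(x,\cdot)$ be pairwise distinct and multilinear. Suppose that at $\nu=(\frac12,\dots,\frac12)$ the optimal action is unique and is not $o$, and that $\rho<\frac12$. Consider any algorithm whose regret is $o(T^a)$ for all $a>0$ at every mean vector with a unique optimal action. At $\nu$ it satisfies*

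$$\liminf_{T\to\infty}\frac{R(T)}{\ln T}\ge(1-4\rho^2)\frac{\Delta_o}{2\rho^2}.$$

In these games $\sigma=\{o\}$ and $\tau=\frac12$, so Theorem 4.2 gives the coefficient $\Delta_o/(2\rho^2)$. The two bounds differ by the factor $1-4\rho^2$, which tends to one as $\rho\to0$.

Our last result explains why setting (C) has a worse exponent. A *call* here is either a query to the best-action oracle or an evaluation of the reward of one action at one point.

**Theorem 4.4 (Query lower bound).** *Let $n\ge2$, $s\in\{1,2\}$ and $A\ge1$, and let $T,Q$ be positive integers. There is a finite family of instances with $\alpha=1$, each with a unique optimal action, that has the following properties.*

*The instances share their action set and feedback matrices. They satisfy $|\mathcal X|\le n+1+6^nQ$, $|\sigma|=n$, $\beta_\sigma=\sqrt n$, $L\le2\sqrt n$ and $R_{\max}\le n+1$. For $s=2$, all expected rewards are polynomials of degree at most two.*

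*Suppose that a randomized algorithm accesses the rewards only through at most $Q$ calls in $T$ steps. Then either $R(T)>A$ on an instance of the family with $\Delta_{\min}=1$, or on some instance of the family*

$$R(T)\ge\frac T4\Big(72\sqrt A\;Q^{1/n}\Big)^{-s}.$$

To read this result, fix $n$ and consider an algorithm whose regret is polylogarithmic in $T|\mathcal X|$, uniformly over such instances with $\Delta_{\min}=1$. GCB has this property, and so does PAP.

- With $O(T)$ calls, the case $s=1$ forces worst-case regret $\tilde\Omega(T^{1-1/n})$. This matches setting (C) for $n\ge4$.
- Reaching $\tilde O(T^{2/3})$ requires $\tilde\Omega(T^{n/3})$ calls. In setting (B), $O(T)$ calls suffice once a second-best oracle is available.
- With $O(T)$ calls, the case $s=2$ forces $\tilde\Omega(T^{1-2/n})$. So for $n\ge7$, the guarantee in (A) does not extend from multilinear to quadratic rewards.

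## 5. Crowdsourcing Application

Lin et al. (2014) match $N$ workers to $M\ge N$ tasks, and the reward is the total performance of the matched pairs. Consider their version in which each observer action reveals one pair. Then $n=|\sigma|=NM$, $R_{\max}=N$, $L=\sqrt N$ and $\beta_\sigma=\sqrt{NM}$. The coordinates of $\tilde{\mathbf v}$ come from different time steps, so they are independent and $\tau=\frac12$ is valid.

Setting (A) applies, with maximum weight matching as the oracle. The leading term of Theorem 4.1 is $2^{4/3}N^{4/3}M^{2/3}T^{2/3}$, compared with $N^2M(\ln T+2\ln|\mathcal X|)T^{2/3}$ for GCB. The incidence vectors of two matchings are at distance at most $\sqrt{2N}$, so a unique optimal matching gives $\rho\ge\Delta_{\min}/\sqrt{2N}$. Our coefficient of $\ln T$ is then at most $N\Delta_\sigma/\Delta_{\min}^2$, which is $96NM$ times smaller than GCB's. Second-best matchings are easy to compute, so setting (B) is also available, with its smaller $\kappa$.

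Now let several workers share a task, with each worker still assigned to one task. Suppose that worker $i$ succeeds at task $j$ independently with probability $\nu_{ij}$, and that the reward is the number of tasks at which someone succeeds:

$$\bar r(x,\nu)=\sum_{j=1}^M\Big(1-\prod_{i:\,x(i)=j}(1-\nu_{ij})\Big).$$

This reward is multilinear, with $L=\sqrt N$. Maximizing it is a monotone submodular problem over a partition matroid, so the greedy algorithm is a $\frac12$-oracle (Fisher et al., 1978).

With a fixed tie-breaking rule, the run of the greedy algorithm is determined by the signs of finitely many polynomials in its input. Its answer is therefore locally constant outside a set of Lebesgue measure zero. With the same observations as above, PAP has $O(T^{2/3})$ approximation regret for every $\nu$ and $O(\log T)$ approximation regret for almost every $\nu$.

## 6. Future Work

We have not optimized the powers of $n$ in the lower-order terms, and the best value of $\kappa$ in setting (A) is open. PAP explores a fixed observer set uniformly. Using the points that trigger alarms to reweight exploration might give the optimal coefficient of $\ln T$ for general feedback matrices. Randomized approximation oracles also need a different test, since their answers can change when the input does not.

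# Supplementary Material

## A. Regret Analysis

### A.1. Preliminaries

*Epoch $m$* is the period between the $m$-th and the $(m+1)$-st round of exploration. Each round uses fresh outcomes, so we may draw the i.i.d. estimates $\tilde{\mathbf v}_1,\tilde{\mathbf v}_2,\dots$ in advance. For each epoch we also draw in advance, independently, the randomness of an infinite sequence of tests. Thus $\hat\nu_m$, $\hat x_m$ and the results of these tests are defined even if epoch $m$ is never reached. Put

$$X_m=\frac{\sqrt m}{\tau}(\hat\nu_m-\nu),\qquad Y_m=(\|X_m\|-\sqrt n)_+,\qquad D_m=\Delta_{\hat x_m}.$$

We use the following case of Theorem 2.1 of Hsu et al. (2012). If $X\in\mathbb R^n$ satisfies $\mathbb Ee^{\langle\lambda,X\rangle}\le e^{\|\lambda\|^2/2}$ for all $\lambda$, then $\Pr(\|X\|^2>n+2\sqrt{nz}+2z)\le e^{-z}$ for all $z>0$. Taking $z=y^2/2$ gives

$$\Pr(\|X\|\ge\sqrt n+y)\le e^{-y^2/2}\qquad(y\ge0). \tag{4}$$

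This applies to a standard Gaussian vector and, by (1), to $X_m$.

Projection onto the cube does not increase the distance to any point of the cube. So (2) and Definition 3.2 give

$$D_m\le2L\|\hat\nu_m-\nu\|,\qquad\text{and}\qquad \hat x_m\ne\mathcal O(\nu)\ \Rightarrow\ \|X_m\|\ge\rho\sqrt m/\tau. \tag{5}$$

Since $\Delta_{\mathcal O(\nu)}=0$, the event $D_m>0$ implies $\hat x_m\ne\mathcal O(\nu)$.

**Lemma A.1 (Perturbation).** *Let $c$ be the center in line 6 during epoch $m$, and let $W_m=2\exp\big((Y_m-2)_+^2/2\big)$. Then*

$$\Pr\big(\|c-\nu\|\le\varepsilon_m\mid X_m\big)\ge1/W_m\qquad\text{and}\qquad\mathbb E\big[W_me^{Y_m}\big]\le13.$$

*Proof.* Write $X_m=X'+X''$, with both parts parallel to $X_m$, such that $\|X'\|\le\sqrt n+2$ and $\|X''\|=(Y_m-2)_+$. Let $\mathcal B$ be the ball of radius $\sqrt{2n}$ around the origin. Markov's inequality gives $\Pr(g\in\mathcal B)\ge\frac12$. Since $\mathcal B$ is symmetric, conditionally on $X_m$ we have

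$$\Pr(g+X''\in\mathcal B)=e^{-\|X''\|^2/2}\,\mathbb E\big[\mathbf 1\{g\in\mathcal B\}\cosh\langle X'',g\rangle\big]\ge1/W_m.$$

On this event $\|X_m+g\|\le\sqrt n+2+\sqrt{2n}\le5\sqrt n$. Hence $\|c-\nu\|\le\tau\|X_m+g\|/\sqrt m\le\varepsilon_m$.

For the second claim, let $\psi(y)=\exp\big(y+(y-2)_+^2/2\big)$. By (4),

$$\mathbb E\,\psi(Y_m)\le1+\int_0^\infty\psi'(y)e^{-y^2/2}dy=1+\int_0^2e^{y-y^2/2}dy+\int_2^\infty(y-1)e^{2-y}dy\le3+2\sqrt e.$$

Finally, $W_me^{Y_m}=2\psi(Y_m)$ and $2(3+2\sqrt e)<13$. ∎

### A.2. The probes

**Definition A.2.** *A probe is $(d,K)$-sound if, whenever $\Delta_x>0$ and $\|c-\nu\|\le\varepsilon$, it raises an alarm with probability at least*

$$\left(\frac{\Delta_x}{K(\Delta_x+L\varepsilon)}\right)^d.$$

*It is $(k,\varrho)$-quiet if it is silent whenever $x=\mathcal O(\nu)$ and $\|c-\nu\|+k\varepsilon<\varrho$.*

**Lemma A.3 (Probes).**

1. *The oracle probe is $(2n^{3/2},\rho)$-quiet.*
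2. *For multilinear rewards, the oracle probe is $(1,33n^{3/2})$-sound.*
3. *For Lipschitz rewards, the oracle probe is $(\max\{n,3\},8)$-sound.*
4. *For $\alpha=1$, the gap probe is $(1,1)$-sound. If $x^*$ is unique, it is also $(1,\Delta_{\min}/(2L))$-quiet.*

*Proof.* (1) If $h>1$, then $2n^{3/2}\varepsilon=h\sqrt n>\rho$, so the premise of quietness fails. If $h\le1$, both ways of drawing $Z$ give $\|Z-c\|\le2n^{3/2}\varepsilon$. The premise then implies $\|Z-\nu\|<\rho$, so $\mathcal O(Z)=\mathcal O(\nu)=x$.

For (2) and (3), let $\Delta=\Delta_x>0$ and $\|c-\nu\|\le\varepsilon$. We may assume $h\le1$, since otherwise the alarm is certain. Define

$$f(u)=\alpha\,\bar r(x^*,u)-\bar r(x,u).$$

Then $f$ is $2L$-Lipschitz and $f(\nu)=\Delta$. If $f(Z)>0$, the guarantee of the oracle forces $\mathcal O(Z)\ne x$, and the probe raises an alarm.

(2) Let $\pi$ be the law of the corner point. Since $|\nu_i-c_i|\le\varepsilon\le h$, we have $\nu_i\in[a_i^-,a_i^+]$. Since $h\le1$, we have $a_i^+-a_i^-\ge h$. Let $\mu$ be the product distribution on $\prod_i\{a_i^-,a_i^+\}$ with mean $\nu$. Its marginals satisfy

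$$\mu_i(a_i^+)=\frac{\nu_i-a_i^-}{a_i^+-a_i^-}\le\frac{c_i-a_i^-+\varepsilon}{a_i^+-a_i^-},\qquad \mu_i(a_i^-)=\frac{a_i^+-\nu_i}{a_i^+-a_i^-}\le\frac{a_i^+-c_i+\varepsilon}{a_i^+-a_i^-}.$$

Therefore $\mu_i\le(1+2\varepsilon/h)\pi_i=(1+1/n)\pi_i$ at both points, and so $\mu\le e\,\pi$ pointwise.

Every corner $z$ has $\|z-\nu\|\le(2n^{3/2}+1)\varepsilon$, which gives $f(z)\le6n^{3/2}(\Delta+L\varepsilon)$. Because $f$ is multilinear and $\mu$ is a product distribution with mean $\nu$,

$$\Delta=f(\nu)=\mathbb E_\mu f\le6n^{3/2}(\Delta+L\varepsilon)\,\mu(f>0)\le6e\,n^{3/2}(\Delta+L\varepsilon)\,\pi(f>0).$$

The coin selects the corner with probability $\frac12$, and $12e<33$.

(3) Let $\delta=\min\{\varepsilon,\Delta/(2L)\}$. The open ball of radius $\delta$ around $\nu$ lies inside the ball from which $U$ is drawn. If $U$ falls in it, then $\|Z-\nu\|<\delta$ and $f(Z)>0$. The probability of an alarm is thus at least

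$$\frac12\Big(\frac{\delta}{2\varepsilon}\Big)^n\ge\frac12\Big(\frac{\Delta}{4(\Delta+L\varepsilon)}\Big)^n\ge\Big(\frac{\Delta}{8(\Delta+L\varepsilon)}\Big)^{\max\{n,3\}}.$$

(4) Moving between $c$ and $\nu$ changes each reward difference by at most $2L\|c-\nu\|$. If $\|c-\nu\|\le\varepsilon$ and the probe is silent, then $x$ is optimal at $\nu$. So $\Delta_x>0$ forces an alarm. If $x=x^*$ is the unique optimal action and $\|c-\nu\|+\varepsilon<\Delta_{\min}/(2L)$, then its lead at $c$ is at least $\Delta_{\min}-2L\|c-\nu\|>2L\varepsilon$. ∎

### A.3. The three sources of regret

Fix $T$. Let $J$ be the number of rounds of exploration begun by time $T$. Let $\ell_m$ be the number of tested steps (line 8) in epoch $m$ up to time $T$.

Round $m+1$ can begin at time $t$ only if $m<\bar m(t)$, and $\bar m$ is nondecreasing with $\bar m\ge1$. Hence $m\le\bar m(t)$ at all times. It follows that $J\le\bar m(T)$, and that a capped step at time $t$ plays $\hat x_{\bar m(t)}$, whose index is deterministic. Consequently

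$$R(T)\le\Delta_\sigma\,\mathbb EJ+\sum_{t=1}^T\mathbb ED_{\bar m(t)}+\sum_{m=1}^{\bar m(T)}\mathbb E[\ell_mD_m]. \tag{6}$$

**Lemma A.4 (Exploration).** *If the probe is $(k,\varrho)$-quiet with $0<\varrho\le\rho$, then*

$$\mathbb EJ\le1+\frac{\tau^2}{\varrho^2}\Big(\sqrt{2\ln T}+(5k+2)\sqrt n+6\Big)^2.$$

*Proof.* Let $G_m$ be the largest norm among the Gaussian vectors of the first $T$ tests of epoch $m$. Put $V_m=\|X_m\|+G_m+5k\sqrt n$.

Suppose that $V_m<\varrho\sqrt m/\tau$. Then $\hat x_m=\mathcal O(\nu)$ by (5). Each of these $T$ tests also has $\|c-\nu\|+k\varepsilon_m\le\tau V_m/\sqrt m<\varrho$. So all of them are silent, and $J\le m$. This shows that

$$\Pr(J>m)\le\Pr(V_m\ge\varrho\sqrt m/\tau).$$

By (4) and a union bound, $\Pr(G_m\ge\sqrt n+\sqrt{2\ln T}+y)\le e^{-y^2/2}$ for $y\ge0$. Let $\Lambda=\sqrt{2\ln T}+(5k+2)\sqrt n$. Applying (4) also to $X_m$ gives $\Pr(V_m\ge\Lambda+2y)\le2e^{-y^2/2}$. Hence $\Pr(V_m\ge z)\le F(z)$, where

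$$F(z)=\min\big\{1,\,2e^{-(z-\Lambda)_+^2/8}\big\}.$$

Since $F$ is nonincreasing,

$$\mathbb EJ-1\le\sum_{m\ge1}F(\varrho\sqrt m/\tau)\le\frac{\tau^2}{\varrho^2}\int_0^\infty2zF(z)\,dz\le\frac{\tau^2}{\varrho^2}\big(\Lambda^2+4\sqrt{2\pi}\,\Lambda+16\big)\le\frac{\tau^2}{\varrho^2}(\Lambda+6)^2.\qquad∎$$

**Lemma A.5 (Capped steps).** *We always have $\sum_{t\le T}\mathbb ED_{\bar m(t)}\le3C^{1/3}(LbT)^{2/3}$. If $\rho>0$, the same sum is at most $9n\tau^2(3C+2Lb)/\rho^2$.*

*Proof.* We have $\mathbb E\|\hat\nu_m-\nu\|^2\le b^2/m$. By (5), the Cauchy–Schwarz inequality and (4),

$$\mathbb ED_m\le\frac{2Lb}{\sqrt m}\Pr(D_m>0)^{1/2}\le\frac{2Lb}{\sqrt m}\,e^{-(\rho\sqrt m/\tau-\sqrt n)_+^2/4}.$$

Dropping the exponential factor bounds the sum by $2Lb\sum_{t\le T}(\gamma t)^{-1/3}\le3Lb\gamma^{-1/3}T^{2/3}$. This is the first claim.

For the second claim, $\bar m(t)=m$ holds exactly when $(m-1)^{3/2}<\gamma t\le m^{3/2}$. At most $3\sqrt m/(2\gamma)+1$ integers $t$ satisfy this. Since $Lb/\gamma=C$, the sum is at most

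$$(3C+2Lb)\sum_{m\ge1}e^{-(\rho\sqrt m/\tau-\sqrt n)_+^2/4}\le(3C+2Lb)\frac{\tau^2}{\rho^2}\int_0^\infty2z\,e^{-(z-\sqrt n)_+^2/4}dz.$$

The integral equals $n+2\sqrt{\pi n}+4$, which is at most $9n$. ∎

**Lemma A.6 (Tested steps).** *Suppose that the probe is $(d,K)$-sound with $d\ge1$, and let $H=KL\tau(7\sqrt n+4d)$. Then*

$$\mathbb E\big[\ell_mD_m^d\big]\le13\,H^d\,m^{-d/2}\,e^{-(\rho\sqrt m/\tau-\sqrt n)_+/2}.$$

*Proof.* Condition on $X_m$ and suppose that $D_m>0$. The tests of epoch $m$ are then i.i.d. By Lemma A.1 and soundness, each raises an alarm with probability

$$q\ge\frac1{W_m}\left(\frac{D_m}{K(D_m+L\varepsilon_m)}\right)^d.$$

The first alarm ends the epoch, so $\mathbb E[\ell_m\mid X_m]\le1/q$. It follows that

$$\mathbb E\big[\ell_mD_m^d\mid X_m\big]\le\mathbf 1\{D_m>0\}\,W_m\,K^d(D_m+L\varepsilon_m)^d.$$

By (5), $D_m+L\varepsilon_m\le L\tau(7\sqrt n+2Y_m)/\sqrt m$. Moreover,

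$$\Big(\frac{7\sqrt n+2Y_m}{7\sqrt n+4d}\Big)^d\le\Big(1+\frac{Y_m}{2d}\Big)^d\le e^{Y_m/2}.$$

Again by (5), $D_m>0$ implies $Y_m\ge(\rho\sqrt m/\tau-\sqrt n)_+$. Hence

$$\mathbf 1\{D_m>0\}\le e^{Y_m/2}\,e^{-(\rho\sqrt m/\tau-\sqrt n)_+/2}.$$

Multiplying these bounds and using $\mathbb E[W_me^{Y_m}]\le13$ proves the lemma. ∎

### A.4. Proofs of Theorems 4.1 and 4.2

Let $S$ denote the last sum in (6).

*Settings (A) and (B).* By Lemma A.3, the probe is sound with exponent $1$. We have $H\le363n^2L\tau$ in (A) and $H\le11\sqrt nL\tau$ in (B). Lemma A.6 gives

$$S\le13H\sum_{m\le\bar m(T)}m^{-1/2}\le26H\sqrt{\bar m(T)}=O\big(H(1+\gamma T)^{1/3}\big).$$

If $\rho>0$, it also gives

$$S\le13H\int_0^\infty y^{-1/2}e^{-(\rho\sqrt y/\tau-\sqrt n)_+/2}dy=\frac{26H\tau(\sqrt n+2)}{\rho}.$$

These are the stated bounds on $S_1(T)$ and $S_2$.

*Setting (C).* The probe is $(d,8)$-sound with $d=\max\{n,3\}$, so $H\le88dL\tau$. Since $\sum_mm^{-d/2}<3$, Lemma A.6 gives $\sum_m\mathbb E[\ell_mD_m^d]\le39H^d$. We have $\sum_m\ell_m\le T$, so the inequalities of Hölder and Jensen yield

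$$S\le T^{1-1/d}\Big(\sum_m\mathbb E[\ell_mD_m^d]\Big)^{1/d}\le4HT^{1-1/d}.$$

Each $D_m$ is either zero or at least $\Delta_{\min}$, so also $S\le39H^d/\Delta_{\min}^{d-1}$. These are again the stated bounds on $S_1(T)$ and $S_2$.

For Theorem 4.1, we bound the first term of (6) by $C\bar m(T)\le C^{1/3}(LbT)^{2/3}+C$. We bound the second term by the first part of Lemma A.5.

For Theorem 4.2, we use Lemma A.4 and the second part of Lemma A.5. The required quietness comes from Lemma A.3, with $k=2n^{3/2}$ in (A) and (C) and $k=1$ in (B). In (B), the condition $\varrho\le\rho$ is (3). In every case $(5k+2)\sqrt n+6\le\kappa$. ∎

## B. Lower Bounds

We use three standard facts (Lattimore & Szepesvári, 2020, Chapters 14 and 15). Let $P$ and $P'$ be the laws of the interaction of one algorithm with two outcome distributions, and let $\mathcal E$ be an event.

- $\mathrm{KL}(P,P')$ is the sum, over actions, of the expected number of plays under $P$ times the divergence between the two feedback distributions of that action.
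- (Bretagnolle–Huber) $P(\mathcal E)+P'(\mathcal E^c)\ge\frac12e^{-\mathrm{KL}(P,P')}$.
- (Pinsker) $|P(\mathcal E)-P'(\mathcal E)|\le\sqrt{\mathrm{KL}(P,P')/2}$.

The divergence from $\mathrm{Bernoulli}(\frac12)$ to $\mathrm{Bernoulli}(\frac12+\delta)$ is $-\frac12\ln(1-4\delta^2)$, which is at most $2\delta^2/(1-4\delta^2)$.

### B.1. Proof of Proposition 4.3

Fix $\rho'\in(\rho,\frac12)$. The open ball of radius $\rho'$ around $\nu$ lies in the interior of the cube. It contains a point $u'$ with $x=\mathcal O(u')\ne x^*$.

The polynomial $f=\bar r(x,\cdot)-\bar r(x^*,\cdot)$ is multilinear and therefore harmonic. It is not constant, because $f(u')\ge0>f(\nu)$. By the maximum principle, $u'$ is not a local maximum of $f$, so $f>0$ on a nonempty open subset of the ball. The reward functions are distinct polynomials, so this subset contains a point $u$ at which no two actions tie. At $u$ the optimal action is unique and is not $x^*$.

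Let $P$ and $P'$ be the laws under $\nu$ and $u$. Let $\mathcal E$ be the event that $x^*$ is played at most $T/2$ times in $T$ steps. The assumption on the algorithm gives $P(\mathcal E)+P'(\mathcal E^c)=o(T^{a-1})$ for all $a>0$. By the Bretagnolle–Huber inequality, $\mathrm{KL}(P,P')\ge(1-o(1))\ln T$.

Only plays of $o$ contribute to this divergence, and each contributes at most $2\rho'^2/(1-4\rho'^2)$. Each such play costs $\Delta_o$ under $\nu$. Hence $\liminf R(T)/\ln T\ge(1-4\rho'^2)\Delta_o/(2\rho'^2)$. Letting $\rho'$ decrease to $\rho$ completes the proof. ∎

### B.2. Proof of Theorem 4.4

**The games.** Let

$$w=\frac1{12\sqrt A},\qquad j=\big\lceil(4Q+4)^{1/n}\big\rceil,\qquad\eta=\frac wj.$$

Since $n\ge2$, we have $j\le2(8Q)^{1/n}\le6Q^{1/n}$. Split $[\frac12-w,\frac12+w]^n$ into $j^n$ equal cubes, and let $\mathcal Z$ be the set of their centers. Then $4(Q+1)\le|\mathcal Z|\le6^nQ$. The open balls of radius $\eta$ around the points of $\mathcal Z$ are disjoint.

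The actions are observers $o_1,\dots,o_n$, a default action $x_0$, and one action $x_z$ for each $z\in\mathcal Z$. Observer $o_i$ reveals $v_i$, and no other action gives feedback. Thus $|\sigma|=n$ and $\beta_\sigma=\sqrt n$.

In game $\Gamma_0$, action $x_0$ has expected reward $0$ and every other action has expected reward $-1$. Game $\Gamma_z$ differs from $\Gamma_0$ only in that

$$\bar r(x_z,u)=\eta^s-\|u-z\|^s.$$

The bounds on $L$ and $R_{\max}$ follow. In $\Gamma_0$ the oracle returns $x_0$. In $\Gamma_z$ it returns $x_z$ if $\|u-z\|<\eta$, and $x_0$ otherwise.

**The outcomes.** The model requires each $\bar r$ to be the expectation of a reward $r(x,\mathbf v)$. We arrange this by encoding the mean in the joint law of two coordinates, which are never observed together.

Let $u_0=(\frac12,\dots,\frac12)$, and fix an injection $\iota:\mathcal Z\cup\{u_0\}\to[0,1)$. For $u$ in its domain, define $p_u$ as follows. Draw independently $B_i\sim\mathrm{Bernoulli}(2u_i-\frac12)$ for $1\le i\le n$, and $U_2,\dots,U_n$ uniform on $[0,1)$. Set

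$$U_1=(\iota(u)-U_2)\bmod1,\qquad v_i=(B_i+U_i)/2.$$

Each $U_i$ is uniform and independent of $B_i$, so $p_u$ has mean $u$. Also $(2v_1+2v_2)\bmod1=\iota(u)$, so the full vector $\mathbf v$ determines $u$. Define $r(x,\mathbf v)$ to be $\bar r(x,u)$ for the decoded $u$, taking $u_0$ if decoding fails. Then $\mathbb E_{p_u}r(x,\mathbf v)=\bar r(x,u)$, as required.

A single coordinate $v_i$ depends on $u$ only through $B_i$. Its divergence from $p_{u_0}$ to $p_z$ is therefore at most $8w^2/(1-16w^2)\le16w^2$.

The family consists of $(\Gamma_0,p_{u_0})$, which has $\Delta_{\min}=1$, and of $(\Gamma_z,p_z)$ for $z\in\mathcal Z$. In $(\Gamma_z,p_z)$ the action $x_z$ is optimal, and every other action has regret at least $\eta^s$.

**The argument.** Let $P_0$, $P_z'$ and $P_z$ be the laws of the interaction under $(\Gamma_0,p_{u_0})$, $(\Gamma_0,p_z)$ and $(\Gamma_z,p_z)$ respectively. They include the algorithm's internal randomness.

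Suppose that $R(T)\le A$ under $P_0$. Each play of an observer costs $1$ there, so the expected number of such plays is at most $A$. Hence $\mathrm{KL}(P_0,P_z')\le16w^2A=\frac19$ for every $z$.

Say that a call *touches* $z$ if it queries the oracle at a point at distance less than $\eta$ from $z$, or if it evaluates the reward of $x_z$. Let $\mathcal E_z$ be the event that some call touches $z$ or that $x_z$ is played more than $T/2$ times.

Each call touches at most one point of $\mathcal Z$, and at most one action is played more than $T/2$ times. So at most $Q+1$ of the events $\mathcal E_z$ occur in any run. Some $z$ therefore has $P_0(\mathcal E_z)\le\frac14$. For this $z$, Pinsker's inequality gives

$$P_z'(\mathcal E_z)\le\frac14+\sqrt{1/18}<\frac12.$$

The games $\Gamma_0$ and $\Gamma_z$ answer identically to every call that does not touch $z$. Run the algorithm in both games with the same outcomes and the same internal randomness. The two runs agree until $z$ is touched, so $P_z(\mathcal E_z^c)=P_z'(\mathcal E_z^c)>\frac12$.

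On $\mathcal E_z^c$, at least $T/2$ steps each cost at least $\eta^s$. The regret on $(\Gamma_z,p_z)$ is thus at least

$$\frac{T\eta^s}{4}\ge\frac T4\Big(72\sqrt A\;Q^{1/n}\Big)^{-s}.\qquad∎$$
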